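\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Py}{\mathbb{P}}
\newcommand{\Cf}{\mathcal{C}}
\newcommand{\Alt}{\tilde{\mathcal{H}}}
\newcommand{\Sin}{\Sigma_{\mathrm{in}}}
\newcommand{\Sout}{\Sigma_{\mathrm{out}}}
\newcommand{\eff}{\mathrm{eff}}

\begin{document}

\title{The Price of Greedy Experiment Design\\ for Hypothesis Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In active hypothesis testing, experiments are often selected by maximizing a one-step score of the posterior belief. Examples are Lindley's expected information gain, the Box--Hill criterion, and the Kullback-Leibler zero-sum game heuristic of Kartik, Nayyar and Mitra, which was conjectured to be asymptotically optimal. This paper disproves the conjecture and determines the fraction of the optimal confidence rate that these strategies retain in the worst case. With $M$ hypotheses and log-likelihood ratios bounded by $B$, the fraction is $(1+o(1))/(\kappa\log M)$ for all three, where $\kappa=(B-1+e^{-B})/(1-(1+B)e^{-B})$. Neither a different divergence nor a fixed amount of lookahead improves it. The logarithm marks a phase transition. If Shannon entropy is replaced by the entropy of order $s$, or the posterior weights are raised to the power $s$, the fraction converges to an explicit positive constant for $s<1$ and equals $M^{-(1-1/s)+o(1)}$ for $s>1$. The guarantees follow from dynamic programming inequalities. The matching examples are anomaly search problems in which the belief on the false hypotheses settles into a Zipf profile.
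\end{abstract}

\section{Introduction}
An agent who must decide among $M$ hypotheses can choose each experiment in the light of earlier outcomes. Two approaches to this choice date from the 1950s. Chernoff \cite{chernoff} solves a zero-sum game of Kullback-Leibler divergences and samples experiments from its equilibrium. Confidence in the true hypothesis then grows at the best possible rate $R^*$, the value of the game. Lindley \cite{lindley} values an experiment by the expected reduction in posterior entropy, which suggests performing the most informative experiment at every step. This greedy approach is deterministic and needs no equilibrium. It is the standard one in Bayesian experiment design.

Kartik, Nayyar and Mitra \cite{knm} connected the two approaches. Their heuristic, called KLZ, plays a best response in Chernoff's game against the posterior belief on the alternate hypotheses. It performed well numerically, and they conjectured that it attains $R^*$. Behind the conjecture lies a more general question: how much of the optimal rate does an agent keep by acting greedily on its posterior?

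We answer this question. Call the worst-case fraction of $R^*$ attained by a strategy its \emph{efficiency}. The contributions are the following.
\begin{enumerate}
\item The conjecture is false for every $M\ge3$. Over all models with $M$ hypotheses, the efficiency of KLZ is exactly $1/(M-1)$.
\item If log-likelihood ratios are bounded by $B$, then Lindley's rule, the Box--Hill rule \cite{boxhill} and KLZ attain a rate of at least
\[
\frac{R^*}{\kappa_1(\log(M-1)+\kappa_1)},\qquad \kappa_1=\frac{B-1+e^{-B}}{1-(1+B)e^{-B}},
\]
in every model. As $B\to0$, the fraction tends to $1/(1+\log(M-1))$.
\item This guarantee is asymptotically exact, including the constant, for every $B$. The three rules lie at the critical order $s=1$ of a family of greedy rules whose efficiency as $M\to\infty$ is
\[
\frac{1-s}{\kappa_s}+o(1)\quad(s<1),\qquad\quad
\frac{1+o(1)}{\kappa_1\log M}\quad(s=1),\qquad\quad
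M^{-(1-1/s)+o(1)}\quad(s>1).
\]
The constant $\kappa_s$ is given in \eqref{kappa}. This is the main result, Theorem \ref{main}.
\item The loss at $s=1$ persists with any other divergence, and with information gain planned optimally over any fixed number of steps.
\end{enumerate}

Section \ref{prior} reviews related results, and Section \ref{form} defines the strategies. Section \ref{mdp} reduces them to a common form. Section \ref{dp} proves the guarantees, and Section \ref{worst} constructs the models that match them. Section \ref{concl} concludes.

\subsection{Prior Work}\label{prior}
Asymptotically optimal strategies are given in \cite{chernoff,nitinawarat,naghshvar}, and lower-order terms of the optimal sample size are studied in \cite{keener,peng}. It has long been known that simple deterministic rules can be suboptimal. Chernoff gave an example in \cite{chernoff}, and Meeter, Pirie and Blot \cite{meeter} compared his procedure with the Box--Hill rule. The Extrinsic Jensen-Shannon (EJS) rule \cite{ejs} is optimal under an additional condition, and \cite{knm} shows numerically that it can fail without it. To our knowledge, the worst-case rate of Lindley's rule, the Box--Hill rule or KLZ has not been determined before.

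The closest result is in \cite{knm2}. There the posterior is raised to a power that tends to zero with the horizon, and the resulting strategy is proved asymptotically optimal. Our guarantee for $s<1$ uses the potential function of that paper. What is new in that range is that the guarantee is exact. The argument gives nothing at $s=1$.

Logarithmic factors also occur in approximation guarantees for active learning and testing \cite{dasgupta,chen,gan,price}. Those results compare a strategy with an optimal decision tree, which is hard to compute. The bounds for noisy experiments in \cite{chen,gan} also depend on a separation parameter. The factor found here has a different origin. It survives in the limit of high confidence, where the optimum is given by a linear program.

Several ideas in the proofs come from elsewhere. Comparing divergences through the ratio of their generators, which produces the constant $\kappa_1$, is developed in \cite{sason}. The entropy potential in Lemma \ref{dplemma} is adapted from stochastic portfolio theory \cite{fk}. The belief process in Section \ref{worst} is a rank-based particle system in the spirit of \cite{atlas}, and the emergence of Zipf's law from reflected multiplicative growth is well known \cite{gabaix}.

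\subsection{Notation}
Logarithms are natural. Shannon entropy is $H(\cdot)$ and Kullback-Leibler divergence is $D(\cdot\|\cdot)$. For $t\ge0$, let $\phi_t$ be the function on $(0,\infty)$ with $\phi_t(1)=\phi_t'(1)=0$ and $\phi_t''(x)=x^{t-2}$. Thus
\[
\phi_0(x)=x-1-\log x,\qquad \phi_1(x)=x\log x-x+1,\qquad
\phi_t(x)=\frac{x^t-1-t(x-1)}{t(t-1)}\quad(t\ne0,1).
\]
Put $D_t(p\|q)=\sum_y q(y)\phi_t(p(y)/q(y))$, so that $D_1(p\|q)=D(p\|q)$ and $D_0(p\|q)=D(q\|p)$. For $B>0$, define
\begin{equation}\label{kappa}
\kappa_s=\phi_0(e^{-B})/\phi_s(e^{-B}).
\end{equation}

\section{Problem Formulation}\label{form}
A \emph{model} consists of hypotheses $\mathcal H=\{1,\dots,M\}$, a prior $\rho(1)$ with full support, a finite set of experiments $\mathcal U$, and distributions $p_h^u$ on a finite set $\mathcal Y$. At time $n$ the agent selects $U_n\in\mathcal U$ using its past observations. Under hypothesis $h$, it then receives a fresh observation with law $p_h^{U_n}$. The posterior belief before the $n$th experiment is $\rho(n)$.

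\begin{assumption}\label{bounded}
For each $u$, the distributions $p_h^u$ have a common support, on which $|\log(p_h^u(y)/p_{h'}^u(y))|\le B$ for all $h,h'$.
\end{assumption}

Unless stated otherwise, $\Py$ and $\E$ are conditioned on hypothesis $1$. Let $\Alt=\mathcal H\setminus\{1\}$, $m=M-1$, and $\tilde\rho_j=\rho_j/(1-\rho_1)$ for $j\in\Alt$. Following \cite{knm}, the confidence level and the rate of a strategy $g$ are
\[
\Cf(\rho)=\log\frac{\rho_1}{1-\rho_1},\qquad
J(g)=\liminf_{N\to\infty}\frac1N\,\E\big[\Cf(\rho(N+1))-\Cf(\rho(1))\big].
\]
It is proved in \cite{knm} that the largest achievable rate is
\[
R^*=\max_{\alpha}\min_{j\in\Alt}\sum_u\alpha_uD(p_1^u\|p_j^u)
=\min_{\beta}\max_u\sum_{j\in\Alt}\beta_jD(p_1^u\|p_j^u),
\]
where $\alpha$ and $\beta$ range over probability vectors. We consider only models with $R^*>0$.

\subsection{Greedy Strategies}
Each rule below selects an experiment that maximizes a score at the current belief. Ties are broken arbitrarily.

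\subsubsection{Zero-sum game rule of order $s>0$ (KLZ$_s$)}
The score is $\sum_{j\in\Alt}\rho_j^sD(p_1^u\|p_j^u)$. The case $s=1$ is KLZ.

\subsubsection{Information gain of order $0<s<2$ (IG$_s$)}
With $q^u=\sum_h\rho_hp_h^u$, the score is
\[
I_s(\rho,u)=\sum_{h\in\mathcal H}\rho_h^sD_s(p_h^u\|q^u).
\]
For $s=1$ this is the mutual information between hypothesis and observation, so IG$_1$ is Lindley's rule. For $s\ne1$ it is the expected reduction of the Tsallis entropy $(\sum_h\rho_h^s-1)/(s(1-s))$, an uncertainty function in the sense of DeGroot \cite{degroot}.

\subsubsection{Box--Hill rule (BH)}
The score is $\sum_{h,h'}\rho_h\rho_{h'}D(p_h^u\|p_{h'}^u)$. We assign this rule the order $s=1$.

A \emph{greedy rule of order $s$} means any one of these rules.

\begin{definition}[Efficiency]
The efficiency $\eff_g(M,B)$ of a rule $g$ is the infimum of $J(g)/R^*$ over all models with $M$ hypotheses that satisfy Assumption \ref{bounded}, and over all ways of breaking ties.
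\end{definition}

\section{Markov Decision Process Formulation}\label{mdp}
We take the odds $v_j=\rho_j/\rho_1$, $j\in\Alt$, as the state. A prime denotes the value after one experiment $u$. Then
\[
v_j'=v_j\Lambda_j,\qquad \Lambda_j=p_j^u(Y)/p_1^u(Y)\in[e^{-B},e^B],\qquad \E\Lambda_j=1.
\]
With $W=\sum_jv_j$ we have $\Cf=-\log W$. The instantaneous reward is $r(\rho,u)=-\E\log(W'/W)$.

Fix the order $s$. For a function $f$, define
\[
\beta_j=\frac{\rho_j^s}{\sum_{i\in\Alt}\rho_i^s},\qquad
G_f(\rho,u)=\sum_{j\in\Alt}\beta_j\,\E f(\Lambda_j).
\]
The min-max formula for $R^*$ gives $\max_uG_{\phi_0}(\rho,u)\ge R^*$ at every belief.

The rule KLZ$_s$ maximizes $G_{\phi_0}$. The other rules take a similar form as $\rho_1\to1$. In that limit $q^u=p_1^u+O(1-\rho_1)$. The term $h=1$ of $I_s$ is therefore $O((1-\rho_1)^2)$, which is $o(\sum_{j\in\Alt}\rho_j^s)$ because $s<2$. The terms of the BH score with $h,h'\ne1$ are also $O((1-\rho_1)^2)$. Hence, in a fixed model and uniformly in $\tilde\rho$ and $u$,
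\begin{equation}\label{local}
\frac{\text{score}(\rho,u)}{\sum_{j\in\Alt}\rho_j^s}=G_f(\rho,u)+o(1),\qquad
f=\begin{cases}\phi_s&\text{for IG}_s,\\ \phi_0+\phi_1&\text{for BH}.\end{cases}
\end{equation}
The next lemma shows that these rules reach this regime without a separate exploration phase.

\begin{lemma}\label{explore}
Fix the score of IG$_s$ or of BH. If a strategy always selects an experiment with at least half the maximal score, then $\sum_n\E[1-\rho_1(n)]<\infty$.
\end{lemma}
\begin{proof}
Constants in this proof may depend on the model. Let
\[
\mu(\rho,u)=\max\{\min(\rho_h,\rho_{h'}):p_h^u\ne p_{h'}^u\},
\]
with $\mu=0$ if there is no such pair. Let $h^*$ be a most probable hypothesis. Every $h$ with $p_h^u\ne p_{h^*}^u$ has $\rho_h\le\mu$, and if $\mu>0$ one of them has $\rho_h=\mu$. Since $\rho_{h^*}\ge1/M$, the BH score is within constant factors of $\mu$.

Next, $D_s(p_h^u\|q^u)$ is within constant factors of $\|p_h^u-q^u\|^2$, and $\|q^u-p_{h^*}^u\|=O(\mu)$. Thus $I_s=O(\mu^s+\mu^2)=O(\mu^s)$. One member of the pair defining $\mu$ is at distance at least a constant from $q^u$, so also $I_s\ge c\mu^s$. In particular, $I_1$ is within constant factors of $\mu$.

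Because $R^*>0$, some experiment separates hypothesis $1$ from the most probable alternative. Hence $\max_u\mu(\rho,u)\ge\rho_1(1-\rho_1)/m$. It follows that the selected experiment satisfies
\[
I_1(\rho(n),U_n)\ge c'\rho_1(n)(1-\rho_1(n)).
\]
Now draw the hypothesis from the prior. The expectations of the left side sum to at most $\log M$, by the chain rule. The expectation of $\rho_1(n)(1-\rho_1(n))$ under this law equals $\rho_1(1)\E[1-\rho_1(n)]$.
\end{proof}

We also need to compare divergences. For $t<t'$, the ratio $\phi_t''/\phi_{t'}''=x^{t-t'}$ is decreasing. Two applications of the monotone form of l'H\^opital's rule, on each side of $x=1$, show that
\begin{equation}\label{mono}
\phi_t/\phi_{t'}\ \text{is decreasing on }(0,\infty),
\end{equation}
where its value at $x=1$ is taken to be $1$.

\begin{corollary}\label{score}
Under a greedy rule of order $s$, for every $\epsilon>0$, the expected number of times $n$ with
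$G_{\phi_s}(\rho(n),U_n)<R^*/\kappa_s-\epsilon$ is finite.
\end{corollary}
\begin{proof}
The function $f$ of the rule is a nonnegative combination of functions $\phi_t$ with $0\le t\le s$. By \eqref{mono} and $\Lambda_j\ge e^{-B}$,
\[
\frac{G_{\phi_0}}{\phi_0(e^{-B})}\le\frac{G_f}{f(e^{-B})}\le\frac{G_{\phi_s}}{\phi_s(e^{-B})}.
\]
So every maximizer of $G_f$ has $G_{\phi_s}\ge R^*/\kappa_s$. This settles KLZ$_s$. For the other rules, \eqref{local} gives the same bound up to $\epsilon$ whenever $1-\rho_1$ is below a positive constant. Lemma \ref{explore} bounds the expected number of remaining times.
\end{proof}

\section{Dynamic Programming Bounds}\label{dp}
A large score does not imply a large reward, since an experiment may mostly move belief from some alternatives to others. The following inequality limits how much of the score can be lost in this way over time. It plays the role of the fixed point equation in \cite{knm}.

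\begin{lemma}\label{dplemma}
For every $s>0$ and $\epsilon>0$ there is a bounded function $w$ such that, for all $\rho$ and $u$,
\begin{equation}\label{dpineq}
r(\rho,u)+\E w(\rho')-w(\rho)\ge\gamma_s\,G_{\phi_s}(\rho,u),\qquad
\gamma_s=\begin{cases}1-s,&s<1,\\ 1/(\log m+\kappa_1+\epsilon),&s=1,\\ c\,m^{1/s-1},&s>1.\end{cases}
\end{equation}
Here $c>0$ depends only on $s$ and $B$.
\end{lemma}
\begin{proof}
Let $\Phi(v)>0$ be any function for which $w=\log(W/\Phi)$ is bounded. For this $w$, the left side of \eqref{dpineq} equals
\[
\Delta_\Phi:=-\E\log(\Phi'/\Phi)\ge1-\E\Phi'/\Phi .
\]
It therefore suffices to bound $\gamma_sG_{\phi_s}$ by a convex combination of such terms. Write $V=(\sum_jv_j^s)^{1/s}$, so that $(V'/V)^s=\sum_j\beta_j\Lambda_j^s$.

\emph{Case $s<1$.} Since $-\log x\ge1-x$,
\[
\Delta_V\ge\frac1s\sum_j\beta_j(1-\E\Lambda_j^s)=(1-s)G_{\phi_s}.
\]

\emph{Case $s=1$.} Let $\Phi=W(H(\tilde\rho)+\epsilon)$ and $A=W'/W=\sum_j\tilde\rho_j\Lambda_j$. Bayes' rule gives $\tilde\rho_j'=\tilde\rho_j\Lambda_j/A$, and hence
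\[
\E[AH(\tilde\rho')]=H(\tilde\rho)-\big(G_{\phi_1}-\E\phi_1(A)\big).
\]
The term in parentheses is nonnegative by convexity of $\phi_1$. Using $\E A=1$ and $H(\tilde\rho)\le\log m$, we obtain
\[
\Delta_\Phi\ge\frac{G_{\phi_1}-\E\phi_1(A)}{\log m+\epsilon}.
\]
The identity $\phi_1(x)=x\phi_0(1/x)$ shows that $\phi_1(e^B)/\phi_0(e^B)=\kappa_1$. Since $A\le e^B$, \eqref{mono} gives $\E\phi_1(A)\le\kappa_1\E\phi_0(A)=\kappa_1\Delta_W$. Therefore
\[
G_{\phi_1}\le(\log m+\epsilon)\Delta_\Phi+\kappa_1\Delta_W .
\]

\emph{Case $s>1$.} Now let $A=V'/V$. Then $\sum_j\beta_j\Lambda_j\le A\le e^B$, so $\E A\ge1$. Put $c_1=s(s-1)\phi_s(e^B)/\phi_0(e^B)$. By \eqref{mono}, $A^s-1\le s(A-1)+c_1(A-1-\log A)$. Thus
\[
s(s-1)G_{\phi_s}=\E A^s-1\le(s+c_1)(\E A-1)+c_1\Delta_V .
\]
Let $\Phi=2W-V$, which lies in $[W,2W]$. We have $\E\Phi'=\Phi-V(\E A-1)$ and $V\ge m^{1/s-1}W$. Hence $\E A-1\le2m^{1-1/s}\Delta_\Phi$. Substituting this in the last display completes the proof.
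\end{proof}

\begin{theorem}\label{lower}
In every model satisfying Assumption \ref{bounded}, a greedy rule $g$ of order $s$ satisfies
\[
\frac{J(g)}{R^*}\ge\begin{cases}(1-s)/\kappa_s,&s<1,\\ 1/\big(\kappa_1(\log m+\kappa_1)\big),&s=1,\\ c(s,B)\,m^{-(1-1/s)},&s>1,\end{cases}
\]
where $c(s,B)>0$.
\end{theorem}
\begin{proof}
Sum \eqref{dpineq} over $n\le N$ and take expectations. The terms in $w$ telescope, and $G_{\phi_s}\ge0$. By Corollary \ref{score}, for small $\epsilon$,
\begin{equation}\label{summed}
\E\,\Cf(\rho(N+1))\ge\gamma_s(R^*/\kappa_s-\epsilon)N-O(1).
\end{equation}
Divide by $N$, let $N\to\infty$, and then let $\epsilon\to0$.
\end{proof}

The rules IG$_s$ and BH do not single out hypothesis $1$. For them, Theorem \ref{lower} holds under every hypothesis at once, so it is also a guarantee for hypothesis testing. For KLZ there is a further bound that does not involve $B$.

\begin{lemma}\label{klzlower}
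In every model satisfying Assumption \ref{bounded}, $J(\mathrm{KLZ})\ge R^*/m$.
\end{lemma}
\begin{proof}
Let $K_j(n)=\sum_{t<n}D(p_1^{U_t}\|p_j^{U_t})$, which is nondecreasing in $n$. The process $\log v_j(n)+K_j(n)$ is a martingale with bounded increments. Its largest absolute value over $j\in\Alt$ and $n\le N+1$, denoted $\Xi$, has mean $O(\sqrt N)$.

Fix $j$ and $\epsilon\in(0,1)$. At the last time $n\le N$ with $\tilde\rho_j(n)\ge\epsilon$, if there is one, we have $K_j(n)\le K_i(n)+2\Xi+\log(1/\epsilon)$ for every $i$. Splitting the sum at that time gives
\[
\sum_{t\le N}\tilde\rho_j(t)D(p_1^{U_t}\|p_j^{U_t})\le\min_iK_i(N+1)+2\Xi+\log(1/\epsilon)+B+\epsilon BN .
\]
Under KLZ the left sides sum over $j$ to at least $NR^*$. Also $\min_iK_i(N+1)\le\Cf(\rho(N+1))+\log m+\Xi$. Taking expectations gives $R^*\le m(J+\epsilon B)$. Let $\epsilon\to0$.
\end{proof}

\section{Worst-Case Models}\label{worst}
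The examples are built from one noisy yes/no question. Fix an integer $d\ge1$ and let $\delta=B/d$. Choose $\pi_+,\pi_->0$ with
\[
\pi_++\pi_-=1,\qquad \pi_+e^{\delta}+\pi_-e^{-B}=1 .
\]
A \emph{probe} of a set $\mathcal A\subseteq\Alt$ returns $\xi\in\{1,-d\}$. The two probabilities are $(\pi_+,\pi_-)$ if the true hypothesis is outside $\mathcal A$, and $(\pi_+e^\delta,\pi_-e^{-B})$ if it is inside. The probe multiplies $v_j$ by $e^{\delta\xi}$ for $j\in\mathcal A$ and leaves the other odds unchanged. Under hypothesis $1$,
\[
\E e^{\delta\xi}=1,\qquad D_\circ:=-\delta\,\E\xi>0 .
\]
A probe of a singleton is \emph{individual}, and a probe of $\Alt$ is \emph{pooled}. One may read hypothesis $1$ as ``no component is faulty'' and hypothesis $j$ as ``component $j$ is faulty.''

An experiment may choose a probe at random, or do nothing, and it reports this choice along with the answer. Such experiments satisfy Assumption \ref{bounded}. The divergence $D(p_1^u\|p_j^u)$ equals $D_\circ$ times the probability that the probed set contains $j$. Since $\Cf\le-\frac1m\sum_j\log v_j$, every strategy obeys
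\begin{equation}\label{average}
\Cf(\rho(N+1))\le O(1)+\frac1m\sum_{n\le N}\sum_{j\in\Alt}D(p_1^{U_n}\|p_j^{U_n})+\mathcal M_N,
\end{equation}
where $\mathcal M$ is a centered martingale with bounded increments.

\subsection{The Conjecture}
\begin{theorem}\label{conj}
For all $M\ge3$ and $B>0$,
\[
\frac1m\le\eff_{\mathrm{KLZ}}(M,B)\le\frac1m\sum_{i=0}^{m-1}e^{-iB/m}<1 .
\]
In particular, KLZ is not asymptotically optimal, and $\inf_B\eff_{\mathrm{KLZ}}(M,B)=1/(M-1)$.
\end{theorem}
\begin{proof}
The lower bound is Lemma \ref{klzlower}. For the upper bound, take $d=1$ and $0<\theta<(\sum_{i<m}e^{-iB/m})^{-1}$. The experiments are the $m$ individual probes, together with one that performs the pooled probe with probability $\theta$ and otherwise does nothing. Thus $R^*\ge\theta D_\circ$.

Choose the prior with $v_j=e^{jB/m}$. Probes change $\log v_j$ by multiples of $B$, so the $\log v_j$ always occupy distinct points of $(B/m)\mathbb Z$. Hence $\max_j\tilde\rho_j>\theta$ at all times, and KLZ selects only individual probes. By \eqref{average}, $J\le D_\circ/m$. Now let $\theta$ increase to its upper limit.
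\end{proof}

For fixed $B$, this example loses only a constant factor as $M\to\infty$. An unbounded loss needs a different mechanism.

\subsection{Setup}
Take any prior that is uniform on $\Alt$, for instance the uniform prior. Fix an integer $1\le k<m$ and numbers $0<a<1/2$ and $0<b\le1$. Put $\theta=(1-2a)b$. For each $k$-element set $S\subset\Alt$ there are two experiments.
\begin{itemize}
\item The experiment $u_S$ probes a uniformly random element of $S$.
\item The experiment $\bar u_S$ performs $u_S$ with probability $a$ and the pooled probe with probability $\theta$. Otherwise it does nothing.
\end{itemize}
Repeating any $\bar u_S$ shows that $R^*\ge\theta D_\circ$. The experiments $u_S$ alone give a rate of at most $D_\circ/m$. We will see that their noise keeps the belief uneven enough for a greedy agent to prefer them, even when $\theta$ is much larger than $1/m$.

Write $\beta(S)=\sum_{j\in S}\beta_j$. Call a selection \emph{regular} if its set $S$ consists of $k$ most probable alternatives, and if it is $\bar u_S$ only when $\beta(S)<kb$.

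\begin{lemma}\label{regular}
Under a greedy rule of order $s$, almost surely all but finitely many selections are regular.
\end{lemma}
\begin{proof}
Let $\sigma_j$ be the score of the individual probe of $j$, and $\sigma_*$ that of the pooled probe. The choice of probe is reported and is independent of the hypothesis. Hence $u_S$ has score $\frac1k\sum_{j\in S}\sigma_j$, and $\bar u_S$ has score $\frac ak\sum_{j\in S}\sigma_j+\theta\sigma_*$.

There is a constant $c>0$ such that, as $\rho_1\to1$,
\begin{equation}\label{probescore}
\sigma_j=(1+o(1))\,c\rho_j^s,\qquad \sigma_*=(1+o(1))\,c\sum_{j\in\Alt}\rho_j^s .
\end{equation}
For KLZ$_s$ this holds at every belief, with no error terms. For BH, a probe of a set of posterior mass $x$ has score $cx(1-x)$. For IG$_s$, each $h$ in that set contributes $\rho_h^s(c+O(x))$, and the other hypotheses contribute $O(x^2)$.

Unequal beliefs on $\Alt$ differ by a factor of at least $e^\delta$. Once the relative errors in \eqref{probescore} are small, exchanging an element of $S$ for a more probable one strictly raises both scores. Moreover, $\bar u_S$ can be selected only if $k\theta\sigma_*\ge(1-a)\sum_{j\in S}\sigma_j$. For small errors this forces $\beta(S)<kb$, because $\theta/(1-a)<b$. For IG$_s$ and BH, Lemma \ref{explore} gives $\rho_1(n)\to1$ almost surely, which completes the proof.
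\end{proof}

\subsection{The Belief Process}
Let the \emph{level} $X_j$ be the sum of the answers to the individual probes of $j$. Then $\beta_j\propto e^{s\delta X_j}$. Suppose all selections are regular, and observe the levels only when an individual probe occurs. Their multiset is then a Markov chain that does not depend on the strategy: at each step $t$, a uniformly chosen one of the $k$ highest levels receives an independent increment $\xi$.

It is convenient to keep the $k$ highest levels in $k$ \emph{slots}. Let the \emph{floor} $F$ be the highest level outside the slots. When the occupant of a slot falls below $F$, it is exchanged with an outside hypothesis at level $F$. The floor never increases. Let $Z_i\ge0$ be the height of slot $i$ above the floor, and let $S$ be the set of occupants. Put
\[
\Sin=\sum_{i=1}^ke^{s\delta Z_i},\qquad \Sout=\sum_{j\in\Alt\setminus S}e^{s\delta(X_j-F)},\qquad\text{so that}\quad
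\beta(S)=\frac{\Sin}{\Sin+\Sout}.
\]
The next two lemmas hold from every initial configuration of integer levels.

\begin{lemma}\label{inside}
Let $\Gamma_1,\dots,\Gamma_k$ be independent nonnegative integers with $\Py[\Gamma_i\ge l]=e^{-\delta l}$ for $l=0,1,\dots$. For every $x$,
\[
\limsup_{t\to\infty}\Py[\Sin(t)<x]\le\Py\Big[\sum_{i=1}^ke^{s\delta\Gamma_i}<x\Big].
\]
\end{lemma}
\begin{proof}
A step replaces one height $Z_i$ by $\max(Z_i+\xi,0)$. A fall of the floor then raises all the heights. So $Z$ dominates, coordinate by coordinate, the chain $\underline Z$ that starts at zero, uses the same slots and increments, and ignores the falls of the floor.

The stationary law of the recursion $z\mapsto\max(z+\xi,0)$ is the law of the maximum of a random walk with steps $\xi$. This walk drifts to $-\infty$, moves up only by single steps, and has $\E e^{\delta\xi}=1$. By optional stopping, it reaches $l\ge0$ with probability $e^{-\delta l}$. Thus the law of $(\Gamma_1,\dots,\Gamma_k)$ is stationary for $\underline Z$. Since $\underline Z$ is irreducible and aperiodic, it converges to this law in total variation.
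\end{proof}

The variable $e^{\delta\Gamma_i}$ exceeds $x$ with probability about $1/x$. This is Zipf's law. Its moment of order $s$ is finite exactly when $s<1$, which is the source of the phase transition. The trivial bound $\Sout\le m$ would already give the right dependence on $M$. The exact constants need the following estimate.

\begin{lemma}\label{outside}
Let $0<s\le1$. There are numbers $\lambda_d$, with $\lambda_d\to1/\kappa_s$ as $d\to\infty$, such that for all $d\ge2$ and $\eta>0$,
\[
\limsup_{t\to\infty}\Py[\Sout(t)>(\lambda_d+\eta)m]\le Ck/m .
\]
The constant $C$ depends only on $s,B,d$ and $\eta$.
\end{lemma}
\begin{proof}
Constants below depend only on these four parameters. By enlarging $C$, we may assume that $k/m$ is smaller than any such constant.

\emph{Step 1: the outside levels lie in $[F-d,F]$.} A level moves only when it is at least $F$. Hence $X_j(t)\ge\min\{\min_iX_i(0),F(t)-d\}$. The sum $\sum_jX_j$ is a random walk with negative drift, so $F(t)\to-\infty$. After an almost surely finite stopping time, therefore, all levels are at least $F-d$, and they remain so. By the strong Markov property and Fatou's lemma, we may assume that this holds from the start.

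\emph{Step 2: the floor falls steadily.} Let $\bar X\in[F-d,F]$ be the mean outside level. It falls by at most $d/(m-k)$ in one step. Let $\Theta_i=e^{\delta(Z_i+F-\bar X)/2}$ and $c=1-\E e^{\delta\xi/2}>0$. When slot $i$ is chosen, its level becomes $\max(F+Z_i+\xi,F)$. So the conditional expectation after one step satisfies
\[
\E\Theta_i'\le e^{B/(2(m-k))}\big[(1-c/k)\Theta_i+e^{B/2}/k\big]
\le\Big(1-\frac c{2k}\Big)\Theta_i+\frac{2e^{B/2}}k .
\]
Thus $\limsup_t\E\Theta_i(t)=O(1)$. Since $Z_i\le2\Theta_i/\delta$, Markov's inequality gives $\limsup_t\Py[\sum_iZ_i(t)>m]=O(k/m)$.

Let $\nu=-\E\xi$ and $t_1=t+Km$, where the integer constant $K$ is chosen below. By Chebyshev's inequality, $\sum_jX_j$ falls by at least $\nu Km/2$ between $t$ and $t_1$, except with probability $O(1/m)$. At all times, $-dm\le\sum_j(X_j-F)\le\sum_iZ_i$. Hence, for large $t$,
\begin{equation}\label{fall}
F(t)-F(t_1)\ge\nu K/2-1-d\quad\text{with probability }1-O(k/m).
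\end{equation}

\emph{Step 3: a polynomial.} For complex $\zeta\ne0$, the equation $\E\zeta^{-\xi}=1$ says that $\zeta$ is a root of
\[
P(\zeta)=\pi_-\zeta^{d+1}-\zeta+\pi_+=:(\zeta-1)(\zeta-e^{-\delta})Q(\zeta).
\]
By strict convexity, $1$ and $e^{-\delta}$ are the only positive roots of $P$, and they are simple. A multiple root would equal $\pi_+(d+1)/d>0$, so all roots are simple.

For $e^{-\delta}<x<1$ we have $\pi_-x^{d+1}+\pi_+<x$. By Rouch\'e's theorem, $e^{-\delta}$ is the only root in the open unit disc. A root on the unit circle has $|\pi_-\zeta^{d+1}+\pi_+|=1$, which forces $\zeta^{d+1}=1$ and then $\zeta=1$. Thus $Q$ has $d-1$ simple roots, all of modulus greater than $1$. It has a positive leading coefficient and is positive on $[0,\infty)$. Define
\[
\lambda_d=Q(e^{-s\delta})/Q(1).
\]

For $0<z<1$ we have $P(e^{-z\delta})=e^{-z\delta}z(z-1)\E\phi_z(e^{\delta\xi})$. Dividing by the two linear factors gives, as $d\to\infty$ with $B$ fixed,
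\[
Q(e^{-z\delta})=(1+O(\delta))\,\delta^{-2}\,\E\phi_z(e^{\delta\xi}).
\]
This is uniform in $z$, so it extends to $z=0$ and $z=1$. Also $\E\phi_z(e^{\delta\xi})=\pi_-\phi_z(e^{-B})+O(\delta^2)$ and $\pi_-\sim\delta/(1-e^{-B})$. Hence $\lambda_d\to\phi_s(e^{-B})/\phi_0(e^{-B})=1/\kappa_s$.

\emph{Step 4: reduction to the roots of $Q$.} Let $\psi(\zeta)=\frac1m\sum_{j\in\Alt\setminus S}\zeta^{F-X_j}$, so that $\Sout=m\psi(e^{-s\delta})$. By Step 1, $\psi$ belongs to the compact set of polynomials of degree at most $d$ whose coefficients are nonnegative and sum to at most $1$.

Suppose a member $\psi$ of this set vanishes at all roots of $Q$. Then $\psi(\zeta)=(\alpha_0+\alpha_1\zeta)Q(\zeta)$. The coefficients of $\zeta^0$ and $\zeta^d$ show that $\alpha_0,\alpha_1\ge0$. Therefore
\[
\psi(e^{-s\delta})\le(\alpha_0+\alpha_1)Q(e^{-s\delta})=\psi(1)\lambda_d\le\lambda_d .
\]
By compactness, there is $\eta'>0$ with the following property: if $|\psi|\le3\eta'$ at all roots of $Q$, then $\psi(e^{-s\delta})\le\lambda_d+\eta$.

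\emph{Step 5: $\psi$ is small at these roots.} Fix a root $\zeta$ of $Q$ and let $\Psi=\sum_{j\in\Alt}\zeta^{F-X_j}$. Since $|\zeta|>1$, we have $|\Psi|\le|\zeta|^dm$ and $|\Psi-m\psi(\zeta)|\le k$. If slot $i$ is chosen at step $l$, then
\[
\Psi(l+1)=\zeta^{F(l+1)-F(l)}\big(\Psi(l)+\Delta_l\big),\qquad \Delta_l=\zeta^{-Z_i(l)}(\zeta^{-\xi}-1).
\]
The $\Delta_l$ are martingale differences bounded by $1+|\zeta|^d$. Iterating,
\[
\Psi(t_1)=\zeta^{F(t_1)-F(t)}\Psi(t)+\sum_{l=t}^{t_1-1}\zeta^{F(t_1)-F(l)}\Delta_l .
\]
Choose $K$ so large that, on the event \eqref{fall}, the first term has modulus at most $\eta'm$ for every root of $Q$. In the sum, group the terms by the value of $F(l)$. Each group is an interval of time, because $F$ is monotone. The sum therefore has modulus at most
\[
\frac{2}{1-|\zeta|^{-1}}\max_{t\le t'<t_1}\Big|\sum_{l=t}^{t'}\Delta_l\Big| .
\]
By Doob's maximal inequality, this exceeds $\eta'm$ with probability $O(1/m)$.

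Take a union bound over the $d-1$ roots. For all large $t$, with probability $1-O(k/m)$, at time $t_1$ we have $|\psi|\le2\eta'+k/m\le3\eta'$ at every root. Step 4 completes the proof.
\end{proof}

\subsection{The Efficiency of Greedy Rules}
\begin{theorem}\label{main}
Fix $B>0$ and a greedy rule $g$ of order $s$. As $M\to\infty$, the following hold.
\begin{enumerate}
\item If $s<1$, then $\eff_g(M,B)\to(1-s)/\kappa_s$.
\item If $s=1$, that is, for Lindley's rule, the Box--Hill rule and KLZ, then
\[
\eff_g(M,B)=\frac{1+o(1)}{\kappa_1\log M}.
\]
\item If $s>1$, then $c\le M^{1-1/s}\eff_g(M,B)\le C\log M$, where $c,C>0$ depend only on $s$ and $B$.
\end{enumerate}
The upper bounds hold with the uniform prior and with every way of breaking ties.
\end{theorem}
\begin{proof}
The lower bounds are Theorem \ref{lower}. For the upper bounds, suppose that $\tau,\lambda,\chi>0$ satisfy
\begin{equation}\label{bad}
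\limsup_{t\to\infty}\Py\big[\Sin(t)<k\tau\ \text{ or }\ \Sout(t)>\lambda m\big]\le\chi
\end{equation}
from every initial configuration. Call a configuration in this event \emph{bad}. Set $b=\tau/(k\tau+\lambda m)$. Then $\beta(S)<kb$ only in bad configurations.

Let $\bar N$ count the selections of the form $\bar u_S$ up to time $N$. Suppose first that all selections are regular from a fixed time $n_0$ on. Each later use of $\bar u_S$ occurs in a bad configuration, and with probability $a$ it causes a step of the chain from that configuration. The chain makes at most $N$ steps by time $N$, so \eqref{bad} gives
\begin{equation}\label{fraction}
\limsup_{N\to\infty}\E\bar N/N\le\chi/a .
\end{equation}
By Lemma \ref{regular}, forcing regularity from time $n_0$ on alters the trajectory of $g$ with a probability that tends to $0$ as $n_0\to\infty$. Thus \eqref{fraction} holds for $g$ itself.

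By \eqref{average}, $J(g)\le D_\circ/m+\theta D_\circ\chi/a$. Since $R^*\ge\theta D_\circ$,
\begin{equation}\label{ratio}
\frac{J(g)}{R^*}\le\frac1{m\theta}+\frac\chi a=\frac1{1-2a}\Big(\frac km+\frac\lambda\tau\Big)+\frac\chi a .
\end{equation}
It remains to choose the parameters. For $s\le1$, fix $d\ge2$, $a$ and $\eta\in(0,1)$. Take $k=\lfloor m/\log^2m\rfloor$ and $\lambda=\lambda_d+\eta$. By Lemma \ref{outside}, the second event in \eqref{bad} contributes $O(1/\log^2m)$ to $\chi$.

\emph{Case $s<1$.} Take
\[
\tau=(1-\eta)\,\E e^{s\delta\Gamma_1}=(1-\eta)\frac{1-e^{-\delta}}{1-e^{-(1-s)\delta}} .
\]
Lemma \ref{inside} and the law of large numbers allow $\chi\to0$ as $m\to\infty$. So the right side of \eqref{ratio} tends to $\lambda/((1-2a)\tau)$. Letting $a,\eta\to0$ and then $d\to\infty$ gives $(1-s)/\kappa_s$.

\emph{Case $s=1$.} Let $l=\lfloor\delta^{-1}\log k\rfloor$. The variable $e^{\delta\Gamma_1}\mathbf 1\{\Gamma_1<l\}$ has mean $(1-e^{-\delta})l$ and second moment at most $e^{\delta l}\le k$. Take $\tau=(1-\eta)(1-e^{-\delta})l$. By Chebyshev's inequality,
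\[
\Py\Big[\sum_{i=1}^ke^{\delta\Gamma_i}<k\tau\Big]\le\frac{k^2}{\big(\eta k(1-e^{-\delta})l\big)^2}=O(1/\log^2m).
\]
Thus $\chi=O(1/\log^2m)$, and \eqref{ratio} gives
\[
\limsup_{M\to\infty}\ \eff_g(M,B)\log M\le\frac{\lambda_d+\eta}{(1-2a)(1-\eta)}\cdot\frac{\delta}{1-e^{-\delta}} .
\]
Letting $a,\eta\to0$ and then $d\to\infty$ gives $1/\kappa_1$.

\emph{Case $s>1$.} Take $d=1$, $a=1/4$ and $k=\lceil e^\delta m^{1/s}\log m\rceil$, which is less than $m$ for large $m$. Take $\tau=m/k$ and $\lambda=1$. We always have $\Sout\le m$. Each $e^{s\delta\Gamma_i}$ is at least $m$ with probability at least $e^{-\delta}m^{-1/s}$. Hence Lemma \ref{inside} allows $\chi=1/m$, and the right side of \eqref{ratio} equals $4(k+1)/m$.
\end{proof}

\subsection{Other Divergences and Lookahead}
One might hope to repair KLZ by changing the divergence. Consider the score $\sum_j\tilde\rho_j\E f(\Lambda_j)$, for any strictly convex $f$ with $f(1)=0$. In the models above, $\E f(\Lambda_j)$ is a fixed positive multiple of $D(p_1^u\|p_j^u)$. Every such rule therefore coincides with KLZ on these models and obeys the same upper bounds.

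One might also plan further ahead. Let LA$_T$ be the rule that, at each time, finds an adaptive plan for the next $T$ experiments with maximal mutual information, and performs its first experiment.

\begin{theorem}
For fixed $B$, uniformly over $T\ge1$,
\[
\eff_{\mathrm{LA}_T}(M,B)\le\frac{1+o(1)}{\kappa_1\log M}.
\]
\end{theorem}
\begin{proof}
Take the model used for $s=1$. Modify each experiment so that it is carried out with probability $\omega$ and is otherwise reported as cancelled. This multiplies $R^*$ by $\omega$.

Let $\mathcal V(\rho)$ be the largest mutual information obtainable in $T-1$ steps of the modified model. For a fixed plan, let $P_h$ be the law of its outcomes under $h$. Up to a common additive constant, the partial derivatives of its mutual information in $\rho$ are $D(P_h\|\sum_i\rho_iP_i)$. These lie in $[0,\omega TB]$, by convexity and the chain rule. Taking the maximum over plans gives
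\[
|\mathcal V(\rho')-\mathcal V(\rho)|\le\omega TB\|\rho'-\rho\|_1 .
\]

A cancelled experiment leaves $\rho$ unchanged. So LA$_T$ maximizes
\[
I_1(\rho,u)+\sum_yq^u(y)\big(\mathcal V(\rho')-\mathcal V(\rho)\big),
\]
where $I_1$, $q^u$ and $\rho'$ refer to the unmodified experiment. This score is again linear in the random choice of probe. A probe of a set of posterior mass $x$ moves $\rho$ by $O(x(1-x))$ and has mutual information at least $cx(1-x)$. Its score is therefore $1+O(\omega T)$ times its mutual information.

Choose $\omega$ small, depending on $T$ and the model, and delete the cancelled steps. This yields a strategy for the unmodified model to which Lemma \ref{explore} and the proof of Lemma \ref{regular} apply. It therefore satisfies \eqref{ratio}. Among the first $N$ steps, the number that are not cancelled differs from $\omega N$ by $O(\sqrt N)$ in mean. Hence restoring the cancelled steps multiplies the rate by $\omega$, and the ratio to $R^*$ is unchanged.
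\end{proof}

\subsection{Stopping Time Formulation}
Let $N_L$ be the number of experiments needed for the confidence to reach $\log L$. The smallest achievable value of $\E N_L$ is $(1+o(1))\log L/R^*$ as $L\to\infty$ \cite{chernoff}. The loss in rate becomes the same loss in sample size.

\begin{corollary}
For Lindley's rule, the Box--Hill rule and KLZ, as $M\to\infty$ with $B$ fixed,
\[
\sup\ \limsup_{L\to\infty}\frac{\E N_L}{\log L/R^*}=(1+o(1))\,\kappa_1\log M .
\]
The supremum is over models with $M$ hypotheses that satisfy Assumption \ref{bounded}.
\end{corollary}
\begin{proof}
By optional stopping, \eqref{summed} holds at the time $\min(N_L,N)$, with $\E\min(N_L,N)$ on the right side. For large $L$, the confidence at that time is at most $\log L+B$. Letting $N\to\infty$, $L\to\infty$ and $\epsilon\to0$ bounds the supremum by $\kappa_1(\log m+\kappa_1)$.

Conversely, use the model for $s=1$, in which $m\theta\chi/a=O(1/\log m)$. Fix $\epsilon>0$ and take $m$ large. By \eqref{fraction} and Markov's inequality, $\theta\bar N\le\epsilon N/m$ with probability at least $1-\epsilon$ for large $N$. By \eqref{average} and Doob's inequality, with probability at least $1-2\epsilon$ the confidence stays below $(1+2\epsilon)ND_\circ/m$ throughout the first $N$ steps. Take $N=\lfloor m\log L/((1+2\epsilon)D_\circ)\rfloor$ and use $R^*\ge\theta D_\circ$. This gives
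\[
\liminf_{L\to\infty}\frac{\E N_L}{\log L/R^*}\ge\frac{1-2\epsilon}{1+2\epsilon}\,m\theta .
\]
As in the proof of Theorem \ref{main}, $\lim_m m\theta/\log m$ can be made arbitrarily close to $\kappa_1$.
\end{proof}

\section{Conclusion}\label{concl}
We determined the worst-case confidence rate of greedy experiment design. Lindley's rule, the Box--Hill rule and KLZ always retain a fraction of about $1/(\kappa_1\log M)$ of the optimal rate, and there are anomaly search problems in which they retain no more. Changing the divergence or adding a fixed lookahead does not remove this loss. Lowering the order of the entropy does: any fixed order below one gives a guarantee that is independent of the number of hypotheses. Two questions remain open. For $s>1$ the bounds differ by a factor of $\log M$. The extremal models also have a superpolynomial number of experiments, and the exact efficiency with few experiments is not known.

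\begin{thebibliography}{99}
\bibitem{chernoff} H. Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, vol. 30, no. 3, pp. 755--770, 1959.
\bibitem{lindley} D. V. Lindley, ``On a measure of the information provided by an experiment,'' \emph{Ann. Math. Statist.}, vol. 27, no. 4, pp. 986--1005, 1956.
\bibitem{knm} D. Kartik, A. Nayyar, and U. Mitra, ``Sequential experiment design for hypothesis verification,'' arXiv:1812.01137, 2018.
\bibitem{boxhill} G. E. P. Box and W. J. Hill, ``Discrimination among mechanistic models,'' \emph{Technometrics}, vol. 9, no. 1, pp. 57--71, 1967.
\bibitem{nitinawarat} S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, ``Controlled sensing for multihypothesis testing,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 10, pp. 2451--2464, 2013.
\bibitem{naghshvar} M. Naghshvar and T. Javidi, ``Active sequential hypothesis testing,'' \emph{Ann. Statist.}, vol. 41, no. 6, pp. 2703--2738, 2013.
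\bibitem{keener} R. Keener, ``Second order efficiency in the sequential design of experiments,'' \emph{Ann. Statist.}, vol. 12, no. 2, pp. 510--532, 1984.
\bibitem{peng} C. Peng and J. Cheng, ``Beyond KL divergence in sequential experiment design,'' arXiv:2612.34882, 2026.
\bibitem{meeter} D. Meeter, W. Pirie, and W. Blot, ``A comparison of two model-discrimination criteria,'' \emph{Technometrics}, vol. 12, no. 3, pp. 457--470, 1970.
\bibitem{ejs} M. Naghshvar and T. Javidi, ``Extrinsic Jensen-Shannon divergence with application in active hypothesis testing,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{knm2} D. Kartik, A. Nayyar, and U. Mitra, ``Fixed-horizon active hypothesis testing,'' arXiv:1911.06912, 2019.
\bibitem{dasgupta} S. Dasgupta, ``Analysis of a greedy active learning strategy,'' in \emph{Proc. NIPS}, 2004.
\bibitem{chen} Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause, ``Sequential information maximization: When is greedy near-optimal?'' in \emph{Proc. COLT}, 2015.
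\bibitem{gan} K. Gan, S. Jia, and A. A. Li, ``Greedy approximation algorithms for active sequential hypothesis testing,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{price} E. Price and Y. Zhou, ``A competitive algorithm for agnostic active learning,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{sason} I. Sason and S. Verd\'u, ``$f$-divergence inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 11, pp. 5973--6006, 2016.
\bibitem{fk} R. Fernholz and I. Karatzas, ``Relative arbitrage in volatility-stabilized markets,'' \emph{Ann. Finance}, vol. 1, pp. 149--177, 2005.
\bibitem{atlas} A. D. Banner, R. Fernholz, and I. Karatzas, ``Atlas models of equity markets,'' \emph{Ann. Appl. Probab.}, vol. 15, no. 4, pp. 2296--2330, 2005.
\bibitem{gabaix} X. Gabaix, ``Zipf's law for cities: An explanation,'' \emph{Quart. J. Econ.}, vol. 114, no. 3, pp. 739--767, 1999.
\bibitem{degroot} M. H. DeGroot, ``Uncertainty, information, and sequential experiments,'' \emph{Ann. Math. Statist.}, vol. 33, no. 2, pp. 404--419, 1962.
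\end{thebibliography}
\end{document}
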